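# A short proof of the high-dimensional bias formulas for survey variance estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the number of predictors is comparable to the sample size, the usual variance estimators of the generalized regression estimator are biased. Eustache, Dagdoug and Haziza (2025) determined these biases under Bernoulli sampling. We give a shorter proof of their theorem. The g-weights are themselves a linear function of the predictors, so they can be substituted into their own calibration equation. This replaces the matrix calculations and yields one finite-sample identity that covers the Taylor, g-weighted and jackknife estimators together. We also give a short proof of their companion theorem on regression imputation, with an exact remainder.

**Key words:** Calibration equation; Generalized regression estimator; Jackknife; Leverage; Regression imputation.

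## 1 Introduction

Linear regression is used in surveys both to improve estimators and to fill in missing values; e.g., see Särndal et al. (1992) and Kim and Rao (2009). In either case, the variance is usually estimated from squared residuals. When there are many predictors, the residuals are noticeably smaller than the model errors.

Eustache et al. (2025), hereafter EDH, quantified the consequences. Their main theorem (Result 4.1) gives the bias of three variance estimators of the generalized regression (GREG) estimator, and their Result 5.1 treats imputation. Bouhadra and Dagdoug (2026) added a leave-one-out estimator and evaluated the limiting biases for Gaussian predictors. The study of weighted squared residuals through leverages is much older. See Royall and Cumberland (1978) and Valliant (2002) for surveys, and MacKinnon and White (1985) and Chesher and Jewitt (1987) for regression. For many predictors, see Cattaneo et al. (2018), Dobriban and Su (2018) and El Karoui and Purdom (2018).

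This note makes two contributions. (i) We derive the main theorem of EDH by evaluating the calibration equation (Deville and Särndal, 1992) at three variables. The original proof passes through the covariance matrix of the estimated coefficients, a matrix lemma on the g-weights, and a separate calculation for each estimator. These steps are no longer needed, nor is the Sherman–Morrison calculation behind the jackknife formula. (ii) We prove the imputation theorem by separating fitted values from residuals, which removes the three-term moment expansion of the original proof.

The tools are classical, and the gain comes from their arrangement. Evaluating a linear functional at its own representer is the usual reproducing-kernel device (Aronszajn, 1950). From EDH we keep the use of the residual variances, the law of total variance, and the convexity bound on the variance of an average. None of their results is assumed.

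Some notation is needed. A Bernoulli sample $S$, of size $n_s$ and expected size $n$, is drawn from $U=\{1,\dots,N\}$ with inclusion probability $\pi=n/N$. We set $\rho:=n_s/n$ and write $\bar a_U$ and $\bar a_S$ for population and sample means. The subscripts $m$ and $p$ on moments refer to the model and the design, and $\mathbb V$ is the joint variance.

## 2 Linear prediction under Bernoulli sampling

The model is
$$y_k=\mathbf x_k^\top\boldsymbol\beta+\epsilon_k,\qquad k\in U. \tag{1}$$
The vectors $\mathbf x_k\in\mathbb R^p$ are fixed and include an intercept. Given the sample (and the set of respondents, if there is nonresponse), the errors are uncorrelated, with mean zero and variance $\sigma^2>0$.

Suppose that (1) is fitted by least squares on a set $T$ with design matrix $\boldsymbol X$. Write
$$\widehat y_k:=\mathbf x_k^\top\widehat{\boldsymbol\beta},\qquad e_k:=y_k-\widehat y_k,\qquad h_{k\ell}:=\mathbf x_k^\top(\boldsymbol X^\top\boldsymbol X)^{-1}\mathbf x_\ell .$$
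The matrix $\boldsymbol H=(h_{k\ell})_{k,\ell\in T}$ is an orthogonal projection of rank $p$, and the residual vector on $T$ is $(\boldsymbol I-\boldsymbol H)\boldsymbol\epsilon$. Hence
$$\mathbb E_m[e_k]=0,\qquad \mathbb E_m[e_k^2]=\sigma^2(1-h_{kk})\quad(k\in T),\qquad \sum_{k\in T}h_{kk}=p. \tag{2}$$
In particular, $\widehat\sigma^2:=\sum_{k\in T}e_k^2/(|T|-p)$ is model-unbiased. Because of the intercept, $\sum_{k\in T}e_k=0$.

Like EDH, we consider only samples on which the estimators are defined: $\boldsymbol X$ has rank $p<|T|$ and, for the jackknife, $h_{kk}<1$ on $T$. Formally, design probabilities are conditional on this event, whose probability need only stay away from zero.

### 2.1 Model-assisted estimation

Here $T=S$. Since the residuals sum to zero, the GREG estimator of $\bar y_U$ is
$$\widehat\mu_{greg}=\bar{\mathbf x}_U^\top\widehat{\boldsymbol\beta}=\frac1n\sum_{k\in S}g_ky_k,\qquad g_k:=n\,\bar{\mathbf x}_U^\top(\boldsymbol X^\top\boldsymbol X)^{-1}\mathbf x_k\quad(k\in U). \tag{3}$$
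For coefficients $a_k$ that do not depend on the $y$-values, let
$$\widehat V(a):=\frac{1-\pi}{n^2}\sum_{k\in S}a_ke_k^2+\frac{\widehat\sigma^2}{N}. \tag{4}$$
Under Bernoulli sampling, the estimators $\widehat V_{\rm tay}$, $\widehat V_g$ and $\widehat V_{\rm jack}$, defined in equations (5), (7) and (10) of EDH, are given by (4) with
$$a_k=1,\qquad a_k=g_k^2,\qquad a_k=\Big(1-\frac1n\Big)^2\frac{g_k^2}{(1-h_{kk})^2}, \tag{5}$$
respectively.

The main theorem concerns these closed forms. For completeness, the next proposition identifies the third with the generalized jackknife of Berger and Skinner (2005). That estimator is $(1-\pi)(1-1/n)^2\sum_{k\in S}(\widehat\mu_{greg}-\widehat\mu_{greg}^{(k)})^2$, where $(k)$ indicates deletion of unit $k$ from the sample.

**Proposition 2.1.** *For $k\in S$, we have $\widehat\mu_{greg}-\widehat\mu_{greg}^{(k)}=g_ke_k/\{n(1-h_{kk})\}$.*

*Proof.* See Appendix A.1. ■

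### 2.2 Deterministic linear regression imputation

The sample now consists of $n_r$ respondents, forming $S_r$, and $n_m$ nonrespondents, forming $S_m$. We take $T=S_r$, and $R_k$ is the response indicator. Set
$$\widetilde y_k:=\widehat y_k+R_ke_k,\qquad \widehat\mu_{lr}:=\frac1{n_s}\sum_{k\in S}\widetilde y_k,\qquad \Gamma_k:=\sum_{\ell\in S_m}h_{k\ell},\qquad Q:=n_m+\sum_{k\in S_r}\Gamma_k^2 .$$
Given coefficients $\psi_k$ that do not depend on the $y$-values, put $\xi_k:=\widetilde y_k+R_k\psi_k\Gamma_ke_k$. EDH (Appendix B.5) compare
$$\widehat V^{(\psi)}:=\frac{1-\pi}{n_s^2}\sum_{k\in S}(\xi_k-\widehat\mu_{lr})^2+\frac{\pi\sigma^2Q}{n_s^2}$$
with the benchmark
$$\widehat V_{target}:=\frac{1-\pi}{n_s^2}\sum_{k\in S}(y_k-\bar y_S)^2+\frac{\sigma^2Q}{n_s^2}.$$
The choices $\psi_k=1$ and $\psi_k=(1-h_{kk})^{-1}$ give the Taylor and jackknife estimators.

## 3 Bias: Model-assisted estimation

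Limits are taken along a sequence of populations with $n\to\infty$, $\pi\to\pi_*$ and $p/n\to\kappa_*\in[0,1)$. By Chebyshev's inequality, $\rho=1+O_{\mathbb P}(n^{-1/2})$. The notation $A\simeq B$ means that $A/B\to1$ in probability. Define
$$G:=\frac1N\sum_{k\in U}g_k,\qquad K:=\frac1{n_s}\sum_{k\in S}g_k^2h_{kk},\qquad J:=\frac1{n_s}\sum_{k\in S}\frac{g_k^2}{1-h_{kk}}.$$
The bias factor of (4) is $r(a):=\mathbb E_m[\widehat V(a)]/\mathbb V_m(\widehat\mu_{greg})$. Its values at the three choices in (5) are denoted by $r_{\rm tay}$, $r_g$ and $r_{\rm jack}$.

**Result 3.1** (EDH, Result 4.1). *Under Bernoulli sampling and model (1), the following hold.*

*i) We have $\mathbb E_p[\mathbb V_m(\widehat\mu_{greg})]=\mathbb V(\widehat\mu_{greg})$. If $N^{-1}\sum_{k\in U}\mathbb V_p(g_k)\to0$, then $\mathbb V_m(\widehat\mu_{greg})\simeq\mathbb V(\widehat\mu_{greg})$.*

*ii) For every sample and every choice of $a$,*
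$$r(a)=\frac1G\Big\{\frac{1-\pi}{n}\sum_{k\in S}a_k(1-h_{kk})+\pi\Big\}. \tag{6}$$
*In particular,*
$$r_{\rm tay}\simeq(1-\pi_*)\frac{1-\kappa_*}{G}+\frac{\pi_*}{G}, \tag{7}$$
$$r_g=(1-\pi_*)\Big(1-\frac KG\Big)+\frac{\pi_*}{G}+O_{\mathbb P}\big(n^{-1/2}+|\pi-\pi_*|\big), \tag{8}$$
*and, for $\pi_*<1$,*
$$r_{\rm jack}\simeq(1-\pi_*)\frac JG+\frac{\pi_*}{G}. \tag{9}$$
*For $\pi_*=1$, relation (9) holds if and only if $(1-\pi)J\to0$ in probability.*

*Proof.* See Appendix A.2. ■

**Remark 3.1.** The wording differs from that of EDH at three points. In each case, Appendix B shows that the unqualified statement is false.

(a) EDH assume that $\mathbb V_p(g_k)\to0$ for all $k$, and their proof takes these variances to be equal by symmetry. Our averaged condition covers that case, as well as convergence that is uniform in $k$. Convergence for each fixed $k$ alone is not enough.

(b) By (8), the error in their formula for $r_g$ always tends to zero. The formula therefore holds in the sense of $\simeq$ whenever its value dominates the remainder, and in particular when it stays away from zero. The ratio form can fail when both sides tend to zero.

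(c) EDH do not single out the census limit $\pi_*=1$, at which (9) can fail.

The consequences drawn by EDH follow from (6), because the g-weighted and jackknife factors involve weighted averages of $1-h_{kk}$ and of its reciprocal.

**Corollary 3.1** (EDH, Corollary 4.1). *Let $\pi_*=0$. Then $r_{\rm tay}\simeq(1-\kappa_*)/G$, and the following hold.*

*i) If $\min_{k\in S}h_{kk}\ge f_1(p/n)$ for a continuous $f_1:[0,1)\to[0,1)$, then*
$$r_g\le1-f_1(\kappa_*)+o_{\mathbb P}(1),\qquad r_{\rm jack}\ge\{1-f_1(\kappa_*)\}^{-1}+o_{\mathbb P}(1).$$

*ii) If $\max_{k\in S}|h_{kk}-p/n|=o_{\mathbb P}(1)$, then $r_g\simeq1-\kappa_*$ and $r_{\rm jack}\simeq(1-\kappa_*)^{-1}$.*

*Proof.* See Appendix A.3. ■

## 4 Bias: Deterministic linear regression imputation

Let $B:=\sum_{k\in S}\{(\mathbf x_k-\bar{\mathbf x}_S)^\top\boldsymbol\beta\}^2$, which is the quantity $\sum_{k\in S}B_k$ of EDH. As in their paper, let
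$$A_\psi:=(1-\pi)\Big\{n_r+\sum_{k\in S_m}h_{kk}+\sum_{k\in S_r}(1-h_{kk})\psi_k\Gamma_k(2+\psi_k\Gamma_k)\Big\}+\pi Q,$$
$$A_{theo}:=(1-\pi)(n_s-1)+Q .$$

**Result 4.1** (EDH, Result 5.1, with an exact remainder). *For every $\psi$, and every sample and set of respondents for which the ratio is defined,*
$$\frac{\mathbb E_m[\widehat V^{(\psi)}]}{\mathbb E_m[\widehat V_{target}]}=\frac{(1-\pi)B+\sigma^2A_\psi}{(1-\pi)B+\sigma^2A_{theo}}-\eta, \tag{10}$$
*where*
$$0\le\eta:=\frac{\sigma^2(1-\pi)(1+Q/n_s)}{(1-\pi)B+\sigma^2A_{theo}}\le\frac1{n_s-1}.$$

*Proof.* See Appendix A.4. ■

The first term on the right of (10) is the formula of EDH. Its error is at most $1/(n_s-1)$, uniformly in $\psi$, $\boldsymbol\beta$ and the predictors. It holds in the sense of $\simeq$ whenever its value is of larger order than $1/n$. Appendix B.3 shows that some such condition is needed for the ratio form.

## 5 Final remarks

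Identity (6) applies to any estimator of the form (4). For example, $a_k=(1-h_{kk})^{-2}$ gives the leave-one-out estimator. Under the leverage condition of Corollary 3.1 ii), its bias factor is equivalent to $\{(1-\pi_*)/(1-\kappa_*)+\pi_*\}/G$, which recovers Result 1 of Bouhadra and Dagdoug (2026).

The factor $r(a)$ can be computed from the sampled predictors and their population totals. By Result 3.1 i), $\widehat V(a)/r(a)$ is then exactly unbiased for $\mathbb V(\widehat\mu_{greg})$ under the joint distribution.

Our arguments use equal inclusion probabilities, which make $\boldsymbol H$ an orthogonal projection. Unequal probability designs are not covered.

## References

Aronszajn, N. (1950). Theory of reproducing kernels. *Transactions of the American Mathematical Society*, 68:337–404.

Berger, Y. G. and Skinner, C. J. (2005). A jackknife variance estimator for unequal probability sampling. *Journal of the Royal Statistical Society: Series B*, 67:79–89.

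Bouhadra, K. and Dagdoug, M. (2026). High-dimensional variance estimation for the generalized regression estimator. arXiv:2607.05570.

Cattaneo, M. D., Jansson, M., and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. *Journal of the American Statistical Association*, 113:1350–1361.

Chesher, A. and Jewitt, I. (1987). The bias of a heteroskedasticity consistent covariance matrix estimator. *Econometrica*, 55:1217–1222.

Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. *Numerische Mathematik*, 31:377–403.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *Journal of the American Statistical Association*, 87:376–382.

Dobriban, E. and Su, W. J. (2018). Robust inference under heteroskedasticity via the Hadamard estimator. arXiv:1807.00347.

El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *Journal of Machine Learning Research*, 19(5):1–66.

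Eustache, E., Dagdoug, M., and Haziza, D. (2025). On high-dimensional variance estimation in survey sampling. *Scandinavian Journal of Statistics*, 52:924–959.

Kim, J. K. and Rao, J. N. K. (2009). A unified approach to linearization variance estimation from survey data after imputation for item nonresponse. *Biometrika*, 96:917–932.

MacKinnon, J. G. and White, H. (1985). Some heteroskedasticity-consistent covariance matrix estimators with improved finite sample properties. *Journal of Econometrics*, 29:305–325.

Royall, R. M. and Cumberland, W. G. (1978). Variance estimation in finite population sampling. *Journal of the American Statistical Association*, 73:351–358.

Särndal, C.-E., Swensson, B., and Wretman, J. (1992). *Model Assisted Survey Sampling*. Springer, New York.

Valliant, R. (2002). Variance estimation for the general regression estimator. *Survey Methodology*, 28:103–114.

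# Appendices

## A Proofs

### A.1 Proof of Proposition 2.1

We use the leaving-out-one argument of Craven and Wahba (1979). Replace $y_k$ by $y_k-\delta:=\mathbf x_k^\top\widehat{\boldsymbol\beta}^{(k)}$. The least squares solution becomes $\widehat{\boldsymbol\beta}^{(k)}$, because this vector is optimal on the other units and fits unit $k$ exactly. The new $k$th residual, $e_k-(1-h_{kk})\delta$, is therefore zero. By (3), the estimator has decreased by $g_k\delta/n=g_ke_k/\{n(1-h_{kk})\}$. ■

### A.2 Proof of Result 3.1

Least squares reproduces any linear variable $f_k=\mathbf x_k^\top\mathbf b$. Thus (3) gives the calibration equation
$$\frac1n\sum_{k\in S}g_kf_k=\frac1N\sum_{k\in U}f_k .$$
For a fixed sample, the variables $\mathbf x_k^\top\boldsymbol\beta$, $g_k$ and $1$ are all linear. Substituting them in turn yields
$$\mathbb E_m[\widehat\mu_{greg}]=\bar{\mathbf x}_U^\top\boldsymbol\beta,\qquad \frac1n\sum_{k\in S}g_k^2=G,\qquad \frac1n\sum_{k\in S}g_k=1. \tag{11}$$
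The $y_k$ are uncorrelated, so the second identity gives $\mathbb V_m(\widehat\mu_{greg})=\sigma^2G/n$. The last two give $\rho G\ge1$, by the Cauchy–Schwarz inequality.

**Statement i).** The model mean in (11) does not depend on $S$, so the law of total variance gives the first claim. By convexity, $\mathbb V_p(G)\le N^{-1}\sum_{k\in U}\mathbb V_p(g_k)\to0$. Therefore
$$\left|\frac{\mathbb V(\widehat\mu_{greg})}{\mathbb V_m(\widehat\mu_{greg})}-1\right|=\frac{|\mathbb E_p[G]-G|}{G}\le\rho\,\big|\mathbb E_p[G]-G\big|\xrightarrow{\ \mathbb P\ }0 .$$

**Statement ii).** Take the model expectation of (4) using (2), and divide by $\sigma^2G/n$. This is (6). At the three choices in (5), it reads
$$Gr_{\rm tay}=(1-\pi)\Big(\rho-\frac pn\Big)+\pi,\qquad r_g=(1-\pi)\Big(1-\rho\frac KG\Big)+\frac\pi G,\qquad Gr_{\rm jack}=cJ+\pi,$$
where $c:=(1-\pi)\rho(1-1/n)^2\to1-\pi_*$ in probability.

It remains to pass to the limit. The first expression tends to $(1-\pi_*)(1-\kappa_*)+\pi_*>0$, which proves (7). The second gives (8), since $0\le K/G\le1/\rho$ and $0<1/G\le\rho$. For the third, $J\ge G/\rho\ge\rho^{-2}$, so that
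$$cJ+\pi=(1-\pi_*)J+\pi_*+o_{\mathbb P}(J).$$
This proves (9) if $\pi_*<1$. If $\pi_*=1$, then (9) says that $cJ+\pi\to1$, which is equivalent to $(1-\pi)J\to0$. ■

### A.3 Proof of Corollary 3.1

The claim on $r_{\rm tay}$ is (7). By (11), the weights $q_k:=g_k^2/(nG)$ sum to one over $S$. Since $\pi/G\le\pi\rho=o_{\mathbb P}(1)$, identity (6) gives
$$r_g=\sum_{k\in S}q_k(1-h_{kk})+o_{\mathbb P}(1),\qquad r_{\rm jack}=\{1+o(1)\}\sum_{k\in S}\frac{q_k}{1-h_{kk}}+o_{\mathbb P}(1).$$
A weighted average lies between its smallest and largest terms, and both statements follow. ■

### A.4 Proof of Result 4.1

Any variables $Z_k$ with model means $\mathbf x_k^\top\boldsymbol\beta$ and finite variances satisfy
$$\mathbb E_m\sum_{k\in S}(Z_k-\bar Z_S)^2=B+\sum_{k\in S}\mathbb V_m(Z_k)-n_s\mathbb V_m(\bar Z_S). \tag{12}$$
Taking $Z_k=y_k$ gives $n_s^2\,\mathbb E_m[\widehat V_{target}]=(1-\pi)B+\sigma^2A_{theo}$.

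Next take $Z_k=\widehat y_k$, which has variance $\sigma^2h_{kk}$. Since the residuals sum to zero,
$$\bar Z_S=\widehat\mu_{lr}=\frac1{n_s}\sum_{k\in S_r}(1+\Gamma_k)y_k .$$
Setting $y\equiv1$ shows that $\sum_{k\in S_r}\Gamma_k=n_m$. Hence $n_s\mathbb V_m(\widehat\mu_{lr})=\sigma^2(1+Q/n_s)$.

Now write
$$\xi_k-\widehat\mu_{lr}=(\widehat y_k-\widehat\mu_{lr})+R_k(1+\psi_k\Gamma_k)e_k .$$
The first term is linear in $\widehat{\boldsymbol\beta}$. The second is centered and uncorrelated with $\widehat{\boldsymbol\beta}$, because $\boldsymbol X^\top(\boldsymbol I-\boldsymbol H)=\mathbf 0$. By (2) and (12),
$$\mathbb E_m\sum_{k\in S}(\xi_k-\widehat\mu_{lr})^2=B+\sigma^2\Big\{\sum_{k\in S}h_{kk}+\sum_{k\in S_r}(1-h_{kk})(1+\psi_k\Gamma_k)^2-1-\frac Q{n_s}\Big\}.$$
The two sums add up to the expression in braces in $A_\psi$. Thus
$$n_s^2\,\mathbb E_m[\widehat V^{(\psi)}]=(1-\pi)B+\sigma^2A_\psi-\sigma^2(1-\pi)(1+Q/n_s),$$
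which is (10). The bound on $\eta$ follows from $(n_s-1)(1-\pi)(1+Q/n_s)\le A_{theo}$. ■

## B Additional examples

These examples are not used in the proofs. They show that the qualifications in Remark 3.1 and after Result 4.1 cannot be dropped.

In the first two, $\mathbf x_k=(1,z_k)^\top$, so that
$$g_k=\frac1\rho+\gamma(z_k-\bar z_S),\qquad \gamma:=\frac{n(\bar z_U-\bar z_S)}{\sum_{\ell\in S}(z_\ell-\bar z_S)^2}.$$
Rescaling $z$ changes neither the g-weights nor the leverages.

### B.1 Convergence for each fixed unit

Take $\pi=1/2$ and nested populations with $N_1=2$ and $N_v=N_{v-1}^3$. The units added at stage $v$ receive the values $\pm N_v$ alternately, except for the last, which receives $N_v^2$. After division by $N=N_v$, the values of all earlier units tend uniformly to zero, and $\bar z_U\to1$.

By Hoeffding's inequality, each of the values $\pm1$ is sampled $N/4+O(N^{2/3})$ times, outside an event of probability $O(\exp(-N^{1/3}))$. Uniformly outside this event, $\rho\to1$ and there are two cases.

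- If the last unit is not sampled, then $\bar z_S\to0$ and $\gamma\to1$, so $G\to2$.
- If it is sampled, then $\bar z_S\to2$ and $\gamma\to0$, so $G\to1$.

In both cases, $g_k\to1$ for each fixed $k$. On the exceptional event $|g_k|=O(N^5)$, since the unscaled values are integers, bounded by $N^2$ and not constant on $S$. Hence $\mathbb V_p(g_k)\to0$ for each fixed $k$. However, each case has limiting probability $1/2$, so $\mathbb V_m(\widehat\mu_{greg})/\mathbb V(\widehat\mu_{greg})=G/\mathbb E_p[G]$ does not tend to one.

### B.2 A leverage close to one

Take $z_k=k!$, let $j:=\max S\ge n_s$, and divide $z$ by $j!$. Then $z_j=1$, while the other sampled values are at most $1/j$ and have sum at most $2/j$. Now $1-h_{jj}$ is the squared distance from the $j$th coordinate vector to the column space of $\boldsymbol X$. Comparing that vector with the column $z$ gives $1-h_{jj}\le2/j^2$.

First let $\pi\to0$. With probability tending to one, $j<N$, so that $\bar z_U\ge1$ and $\gamma\ge n/2$. Then $g_j\simeq\gamma$, and $g_k=O_{\mathbb P}(\gamma/n)$ uniformly over the other sampled units. Hence $q_j=1-O_{\mathbb P}(1/n)$ and
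$$1-\frac KG=1-\frac1\rho\sum_{k\in S}q_kh_{kk}=1-\frac1\rho+O_{\mathbb P}(1/n).$$
By the central limit theorem for $n_s$, this is negative with limiting probability $1/2$. Since $r_g>0$, the ratio form of (8) fails.

Now let $\pi=1-1/N$. With limiting probability $1/e$, we have $S=U$. In that case $g_k=\pi$ and $J\ge\pi^2N/2$, so $(1-\pi)J\ge\pi^2/2$. Thus (9) fails.

### B.3 A vanishing bias factor under imputation

Take $p=1$, $\psi_k=-1$, $n\pi\to0$, and independent responses with probability $1/2$. Then $B=0$ and $\Gamma_k=n_m/n_r$, so that
$$\frac{n_s^2}{\sigma^2}\,\mathbb E_m[\widehat V^{(\psi)}]=(1-\pi)(n_r-1)\Big(1-\frac{n_m}{n_r}\Big)^2+\pi Q=O_{\mathbb P}(1).$$
The quantity $A_\psi$ exceeds this by $(1-\pi)(1+Q/n_s)$, which tends to $2$ in probability. The quotient of the two fractions in (10) therefore does not tend to one.
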